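# Parallel dynamics of disordered Ising spin systems on weakly reciprocal finitely connected random graphs: exact order parameter equations at late times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mimura and Coolen derived closed equations for the single-spin path distribution of parallel Ising dynamics on sparse directed random graphs, for independent initial spins and a fixed number of time steps. We prove that these equations hold, to any given accuracy, in every time window after a transient that does not grow with the system size. The initial state is arbitrary and may depend on the graph. The result covers every positive temperature, a constant field, bounded bonds of either sign, and degree distributions with all exponential moments. It requires the fraction of reciprocal links to lie below a positive threshold, which depends on these parameters but not on the size or the accuracy. Below a possibly smaller threshold, each linearly stable fixed point of the asymmetric magnetization map continues into an exact stationary solution, which describes the finite system for exponentially long times. If the fixed point is globally attracting, the large-size and long-time limits commute and there is no spin-glass order.

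## 1. Introduction

Spin systems on sparse directed graphs serve as models of neural and regulatory networks. They lack detailed balance, so even their stationary states must be found from the dynamics. Derrida, Gardner and Zippelius [2] solved an asymmetric network by using the fact that the ancestors of a spin form a tree. Hatchett et al [3] included reciprocal links on Poissonian graphs. Mimura and Coolen [1] obtained closed path equations for arbitrary in-degree distributions and any fraction $\varepsilon$ of reciprocal links, and related equations were found with the cavity method [4, 5]. The finite-time theory has since been made rigorous and generalized by Lacker, Ramanan and Wu [6, 7]. A recent continuous-time cavity treatment is [8].

These derivations send the size $N$ to infinity at a fixed time. When the mean degree exceeds one, the ancestors of a spin cease to form a tree after $O(\log N)$ steps, and by then the state is correlated with the graph. The equations are nevertheless used to compute stationary states, through time factorization [9] or matrix products [10, 11]. The rigorous long-time results that we know for sparse directed systems need weak interactions, or monotonicity as in [12]. Neither is available for bonds of both signs at low temperature, where two trajectories need not merge [2]. Asymmetry is expected to suppress glassy states [13]. However, a calculation at fixed time cannot exclude states that are reached only later, or only from special initial conditions.

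In this paper we remove the restrictions on time and on the initial state from the result of [1], for weakly reciprocal graphs at any positive temperature. Theorem 1 establishes the equations in all late windows, together with a site-by-site version. Theorem 2 constructs exact stationary solutions and proves convergence to them. The fraction $\varepsilon$ is small but fixed, and the retarded self-interaction that it causes is kept exactly. Our hypotheses on $\varepsilon$, on the field, and on the tails of the disorder are stronger than those needed at fixed time.

One ingredient is a directed form of the first-moment entropy bounds for labellings of random graphs [14, 15, 16]. The idea of strengthening such a bound by randomizing the labels is taken from Backhausz and Szegedy [14]. We apply it to a restarted copy of the dynamics whose local magnetizations are pinned to the true ones.

## 2. Model definitions

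The spins $\sigma_i(t)=\pm1$, $i=1,\dots,N$, are updated simultaneously and independently, with

$$
\mathrm{Prob}[\sigma_i(t+1)=\sigma\mid\boldsymbol\sigma(t)]=\frac{e^{\beta\sigma h_i(t)}}{2\cosh\beta h_i(t)},\qquad h_i(t)=\theta+\frac1c\sum_jc_{ij}J_{ij}\sigma_j(t).\tag{1}
$$

The disorder is that of [1]. The bonds $J_{ij}=J_{ji}$ are i.i.d. The in-degrees $k_i$ are i.i.d. with law $p(k)$ and mean $c>0$. For each $i<j$ one sets $c_{ij}=1$ with probability $c/N$. With probability $\varepsilon$ the entry $c_{ji}$ copies $c_{ij}$, and otherwise it is drawn independently in the same way. The matrix is then conditioned on $\sum_jc_{ij}=k_i$ for all $i$. Throughout, $\theta$ is constant and

$$
\beta<\infty,\qquad |J_{ij}|\le J,\qquad \sum_kp(k)e^{sk}<\infty\ \text{ for all }s.\tag{2}
$$

Regular and Poissonian degrees are included.

To write the equations of [1], put $h(t)=\theta+\theta'(t)+c^{-1}\sum_{l\le k}J_l\sigma_l(t)$ and, for a single-spin path $\sigma$,

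$$
R_k(\sigma|\theta')=\Big\langle\sum_{\sigma_1,\dots,\sigma_k}\prod_{l=1}^k\big[\varepsilon Q(\sigma_l|J_l\sigma/c)+(1-\varepsilon)P(\sigma_l)\big]\,p_0(\sigma(0))\prod_t\frac{e^{\beta\sigma(t+1)h(t)}}{2\cosh\beta h(t)}\Big\rangle_{J_1,\dots,J_k}.
$$

The equations are

$$
Q(\sigma|\theta')=\sum_{k\ge1}\frac{kp(k)}cR_{k-1}(\sigma|\theta'),\qquad P(\sigma)=\sum_kp(k)R_k(\sigma|0).\tag{3}
$$

Given any path law $P$, the first equation determines $Q$ by recursion in time. We denote the resulting right-hand side of the second by $\Phi(P)$. Thus (3) reads $P=\Phi(P)$.

The map $\Phi$ has a direct meaning. Give each site one *stub* for each incoming link. A *unit* is a connected component of reciprocal links, and its remaining stubs are *free*. A random rooted unit is grown from a site of degree $k\sim p$. Each stub is reciprocal with probability $\varepsilon$, and then leads to a new site with degree law $kp(k)/c$, whose other stubs are treated alike. Expanding (3) shows that $\Phi(P)$ is the law of the root's path when the free stubs of this unit receive independent paths of law $P$. When $P$ lives on a time window, we start the unit in the all-plus state at the beginning of that window.

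The *in-tree* of a site $i$ has as its root node the unit of $i$, rooted at $i$. Its subtrees are the in-trees of the sources of that unit's free stubs. The *output* of a node is the path of its root site. For small $\varepsilon$, the in-tree of a uniformly chosen site converges to a Galton–Watson tree of i.i.d. random units (Appendix A). We call its root $o$, and call generations $0,\dots,g-1$ the *$g$-top*.

## 3. The order parameter equations at late times

### 3.1. Main result

Let $P^N_{t,r}$ be the empirical law, over all sites, of $(\sigma_i(t-r),\dots,\sigma_i(t))$. We write $\|P-P'\|$ for total variation distance, and $\|P-P'\|_{[n]}$ for this distance between the marginals on the last $n+1$ times.

Let $\Phi_i^g(P)$ be the law of the path of $i$ when its $g$-top, with its actual bonds, is started all-plus and fed with independent paths of law $P$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

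**Theorem 1.** *Assume (2). There is $\varepsilon_0>0$, depending only on $\beta,\theta,J,p$, such that the following holds for $0\le\varepsilon\le\varepsilon_0$. Fix $n\ge0$ and $\delta>0$, then any sufficiently large $g$, and then any sufficiently large $r$. There are $T<\infty$ and $a>0$, independent of $N$, such that w.h.p. over the disorder, for every initial state and every $t\ge T$,*

$$
\|P^N_{t,r}-\Phi(P^N_{t,r})\|_{[n]}\le\delta,\tag{4}
$$

$$
\frac1N\sum_i\|P_{i,t}-\Phi_i^g(P^N_{t,r})\|_{[n]}\le\delta,\tag{5}
$$

*with probability at least $1-e^{-aN}$ over the dynamics. Here $P_{i,t}$ is the conditional law of the path of $i$ up to time $t$, given $\boldsymbol\sigma(t-T)$.*

There is no upper limit on $t$, so (4) also holds in the stationary state of the finite system. Equation (5) says that a typical spin depends on the distant past only through the global order parameter.

The proof uses four lemmas, which we state next. Lemmas 1–3 are proved in Appendix B, and Lemma 4 in Appendix C.

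### 3.2. Loss of memory on the tree

For a node $v$, let $w_v=\sum_i(1+k_i)$, summed over its unit. Put

$$
A=\max\{2,e^{2\beta(|\theta|+J/c)}\},\qquad \pi_v=A^{-w_v},\qquad\rho_v=1-\pi_v .
$$

Since $1-\tanh x\ge e^{-2x}$ for $x\ge0$, every update of the unit can be realized so that, independently with probability $\pi_v$, it is a *refresh*. A refresh draws all spins of the unit uniformly at random.

Consequently every finite top forgets its past. Look backwards from a given time for a refresh of the root, from there for a refresh of each child, and so on. This search ends after a random number of steps whose law depends only on the top. Nothing earlier in the top, or in its inputs, affects the root at the given time or later.

Call a node *simple* if its unit is a single site. Choose $q\ge2$ with

$$\sum_kp(k)\,k\,(1-A^{-1-k})^q\le\tfrac18 .$$

Set $\zeta=2^{1/q}$ and $b_v=C_1\pi_v^{-6}$, where $C_1\ge1$ depends only on $q$ and is fixed in Appendix B.

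A *ray* is a finite sequence of nodes, each a child of the one before. Its weight is a product over its nodes. A simple node followed by a simple node contributes $\zeta\rho_v$. Every other node, including the last, contributes $b_v$. Let $W_v^{(g)}$ be the largest weight of a ray with $g$ nodes starting at $v$, or zero if there is none, and let $W_v=\sup_gW_v^{(g)}$. Finally put

$$
M_1=\mathbb E[w_ob_o^q],\qquad M_2=\mathbb E[w_ob_o^q;\ o\text{ not simple}].
$$

**Lemma 1.** *For small $\varepsilon$ the units are almost surely finite and $M_1$ is bounded. Also $M_2\to0$ as $\varepsilon\to0$. If $M_1M_2\le1/16$, then*

$$\mathbb E\,(W_o^{(g)})^q\le4M_12^{-g},\qquad \mathbb E\,W_o^q\le4M_1 .$$

We choose $\varepsilon_0<1$ so that these conclusions hold on $[0,\varepsilon_0]$.

**Lemma 2.** *Fix a $g$-top and its initial state, and feed it with independent paths of arbitrary laws. If $\varphi\in[0,1]$ depends on $n+1$ values of the root's output, then*

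$$
\mathrm{Var}\big(\mathbb E[\varphi\mid\text{input paths}]\big)\le16(n+1)^2W_o^{(g)}.
$$

### 3.3. The pinned process

Fix a tree and its initial spins, and let $m_v(x)$ be the mean output of $v$ at time $x$. Given a restart time $t\ge1$, we define a second process on times $x\ge t$, using independent *instructions* $Z_v(x)\in\{+1,-1,\emptyset\}$.

At time $t$ the output of $v$ is $Z_v(t)=\pm1$, drawn with mean $m_v(t)$. Every unit is set to all-plus at time $t$. It then follows (1), reading the outputs of its children. We call its root spin the *raw output*.

For $x>t$, the output is the raw output if $Z_v(x)=\emptyset$, and is $Z_v(x)$ otherwise. Such an overwrite changes what the parent reads, but not the state of the unit. If the raw output has mean $\hat m_v(x)$, and $s$ is the sign of $m_v(x)-\hat m_v(x)$, we take

$$
Z_v(x)=s\ \text{ with probability }\ \frac{|m_v(x)-\hat m_v(x)|}{1-s\,\hat m_v(x)},\qquad Z_v(x)=\emptyset\ \text{ otherwise}.\tag{6}
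$$

The denominator is at least $\pi_v$. This rule makes every output have exactly the true mean $m_v(x)$. A simple node needs no overwrite after time $t$, because its inputs are independent and have the true means.

**Lemma 3.** *Let $u(x)=(1+(x-t)_+)^{-2}$. For all initial spins and all $x>t$, both $|m_v(x)-\hat m_v(x)|$ and $\mathrm{Prob}[Z_v(x)\ne\emptyset]$ are at most $W_vu(x)$. On a window $[T-r,T]$ with $T-r\ge t$, the laws of the pinned and true outputs of $v$ are within distance $(r+1)^2W_vu(T-r)$.*

### 3.4. An entropy inequality

Attach to every site $i$ of the finite graph a probability vector $z_i$ on a fixed finite set. The $z_i$ may depend on the whole graph in any way. Suppose that the in-tree of a uniform site, carrying these vectors, converges in law along a subsequence. In the limit, draw independent marks $Z_i\sim z_i$, and let $\lambda$ be the law of the tree with the marks $Z$ only.

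We compare two laws derived from $\lambda$:

- $\lambda^{-g}$ is obtained by erasing the marks in the $g$-top.
- $\lambda^{\otimes g}$ is the law of an unmarked Galton–Watson $g$-top with independent $\lambda$-distributed subtrees attached.

Let $\mathcal T^-$ be the $Z$-marked tree with the marks of the root unit erased. With $H$ the Shannon entropy, and $Z_o\sim z_o$ the mark of the root site, define the *cost*

$$
\mathcal C=H(Z_o\mid\mathcal T^-)-\mathbb E\,H(z_o)\ge0.\tag{7}
$$

Appendix A reduces our problem to a *stub model*, in which free stubs choose their sources independently and uniformly.

**Lemma 4.** *In the stub model, every sequence of sizes has a subsequence along which, almost surely, the in-trees converge locally and all limits of the above kind satisfy*

$$
y\,\lambda^{-1}(E)\le(e^y-1)\,\lambda^{\otimes1}(E)+\omega\,\mathcal C\tag{8}
$$

*for all $y>0$, all integers $\omega\ge1$, and all events $E\subset\{w_o\le\omega\}$.*

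We call such realizations *regular*. We need two consequences of (8).

First, letting $y\to\infty$ gives $\lambda^{-1}\ll\lambda^{\otimes1}$. Erasing $g$ further generations maps $\lambda^{-1}$ to $\lambda^{-(g+1)}$, and maps $\lambda^{\otimes1}$ to a root with independent $\lambda^{-g}$ subtrees. By induction,

$$
\lambda^{-g}\ll\lambda^{\otimes g}\quad\text{for every }g.\tag{9}
$$

Second, $e^y-1\le y+y^2$ for $y\le1$, so

$$\|\lambda^{-1}-\lambda^{\otimes1}\|\le y+\omega\mathcal C/y+\mathrm{Prob}[w_o>\omega].$$

The same induction multiplies this bound by at most $\sum_{j<g}(\mathbb Ew_o)^j$. Hence, for fixed $g$ and uniformly in the set of marks,

$$
\|\lambda^{-g}-\lambda^{\otimes g}\|\to0\quad\text{as }\mathcal C\to0.\tag{10}
$$

## 4. Proof of Theorem 1

### 4.1. Reduction to the tree

By the Markov property it suffices to treat $t=T$, uniformly in the initial state.

For fixed $T$, the law $P^N_{T,r}$ concentrates exponentially around its expectation $\bar P$. Indeed, outside an arbitrarily small fraction of sites, all in- and out-degrees within $T$ backward steps are bounded by a constant. Each noise variable affects only boundedly many of the retained sites, so the bounded differences inequality [19] applies.

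The maps in (4) and (5) are uniformly continuous, on average over sites. It is therefore enough to find $T\ge r$ such that w.h.p., for all initial states, the two left-hand sides sum to at most $\delta/2$ when $P^N_{T,r}$ is replaced by $\bar P$.

Suppose there is no such $T$. For each $T$ the failure probability is then bounded below along a subsequence. By Fatou's lemma, some regular realization fails infinitely often. Mark its sites with the offending initial spins, and pass to a limit law $\mu_T$ of marked trees.

Under $\mu_T$, let $P_o$ be the law of the root's output on $[T-r,T]$ given the marked tree, and let $P=\mathbb EP_o$. All quantities involved depend continuously on finitely many generations, so

$$
\|P-\Phi(P)\|_{[n]}+\mathbb E\|P_o-\Phi_o^g(P)\|_{[n]}\ge\delta/2 .\tag{11}
$$

The unmarked tree has a fixed law, so along a subsequence of $T$ we have $\mu_T\to\mu$ weakly. Each $\mu_T$ satisfies (8) with $\log2$ in place of $\mathcal C$. This passes to $\mu$, first for the coarse events of Appendix C and then by approximation for all events. Thus (9) holds for $\mu$.

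### 4.2. Recurrence of the local magnetizations

**Lemma 5.** *The family $\{m_o(t):t\ge0\}$ is relatively compact in $L^2(\mu)$.*

*Proof.* Let $t_j\to\infty$. For a marked tree $\mathcal T$, let $\nu_j(\mathcal T)$ be the law of the root's output read backwards from $t_j$, padded with $+1$. It belongs to the compact metric space $\mathcal P$ of laws on $\{\pm1\}^{\mathbb N}$.

By the compactness theorem for Young measures [17], there are a subsequence and probability measures $\Pi_{\mathcal T}$ on $\mathcal P$ such that

$$h(\nu_j(\mathcal T))\to\int h\,d\Pi_{\mathcal T}\quad\text{weak-* in }L^\infty(\mu),\ \text{ for all continuous }h.$$

Fix $g$, and let $\mathcal T_1,\dots,\mathcal T_L$ be the subtrees at generation $g$. Since the top forgets its past,

$$
m_o(t_j)=Y_j+o(1),\qquad Y_j=\Gamma\big(\nu_j(\mathcal T_1),\dots,\nu_j(\mathcal T_L)\big),
$$

pointwise. Here $\Gamma$ is the mean output of the top when run from time $-\infty$ with the given input laws. It is continuous and does not involve the marks in the top.

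Under $\mu^{\otimes g}$ the subtrees are independent. Hence $Y_j$ and $Y_j^2$ converge weak-* to

$$
\bar Y=\int\Gamma\,d\Pi_{\mathcal T_1}\cdots d\Pi_{\mathcal T_L},\qquad \overline{Y^2}=\int\Gamma^2\,d\Pi_{\mathcal T_1}\cdots d\Pi_{\mathcal T_L}.
$$

This is immediate for products of continuous functions, and follows in general from the Stone–Weierstrass theorem. By (9), the same convergence holds under $\mu^{-g}$.

Drawing a law from each $\Pi_{\mathcal T_l}$, and then a path from that law, gives independent paths. Lemma 2 and Jensen's inequality therefore give $\overline{Y^2}-\bar Y^2\le16W_o^{(g)}$. Expanding the square, we obtain

$$
\limsup_j\mathbb E_\mu\big(m_o(t_j)-\bar Y\big)^2\le16\,\mathbb EW_o^{(g)}.
$$

The subsequence does not depend on $g$, and the right-hand side tends to zero as $g\to\infty$. So $m_o(t_j)$ is a Cauchy sequence. ∎

### 4.3. A restart of small cost

We now use as marks the instructions $Z_i=(Z_i(x))_{t\le x\le T}$. On the finite graph, their laws $z_i$ are computed by (6) from the in-tree of $i$ and its initial spins. These are continuous local functions, so Lemma 4 applies to the resulting limit.

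**Lemma 6.** *For every $\alpha>0$ there is a restart time $t$ such that, under $\mu_T$ with $T$ large along our subsequence, these marks have cost $\mathcal C\le\alpha$.*

*Proof.* Split $Z_o$ into $Z'$, the instructions at times $t,\dots,t+s_0$, and the remainder $Z''$. Let $z'$ be the law of $Z'$. Then

$$
\mathcal C\le H(Z'\mid\mathcal T^-)-\mathbb EH(z')+H(Z'').\tag{12}
$$

An instruction that differs from $\emptyset$ with probability $y$ has entropy $O(y^{2/3})$. Lemma 3 thus gives

$$H(Z'')\le C(\mathbb EW_o)^{2/3}\sum_{s>s_0}s^{-4/3}.$$

Fix $s_0$ so that this is at most $\alpha/2$, for all $t$ and $T$.

The conditional law of $Z'$ given $\mathcal T^-$ is $\mathbb E[z'|\mathcal T^-]$. Entropy is uniformly continuous on a fixed simplex. So it remains to predict $z'$ from $\mathcal T^-$ with arbitrarily small mean error.

By (6), $z'=G(m)$, where $m$ lists the means $m_v(t+s)$ for $0\le s\le s_0$ and $v$ in generations $0,\dots,s_0$. The function $G$ is continuous. It depends on these generations of the unmarked tree, but not on $t$.

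For $x>t$, let $\tilde m_v(x)$ be the mean raw output of $v$ given the tree and all instructions. A raw output does not use the node's own instructions. Therefore $\tilde m_v(x)$ is a function of $\mathcal T^-$, even for $v=o$. We claim that, for almost every unmarked tree,

$$
\mathbb E_Z|\tilde m_v(x)-m_v(x)|\to0\quad\text{as }x-t\to\infty,\tag{13}
$$

uniformly in $t$ and in the initial spins.

To prove this, fix $g'$ and consider the $g'$-top of $v$. With probability tending to one, its backward search for refreshes from time $x$ ends after $t$. By Lemma 3, with probability tending to one there is also no overwrite in this top during the searched interval. On these events the raw output equals that of the same top without overwrites, fed by the pinned outputs at generation $g'$.

These inputs are independent. By Lemma 2 and Jensen's inequality, the mean of that output given $Z$ has variance at most $16W_v^{(g')}$. Moreover, $\mathbb E_Z\tilde m_v(x)=\hat m_v(x)$ is within $W_vu(x)$ of $m_v(x)$. Since $W_v^{(g')}\to0$ almost surely, (13) follows.

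By Lemma 5, we can choose $t_j\ge1$ and $t_j'$ with $t_j'-t_j\to\infty$ and

$$m_o(t_j+s)-m_o(t'_j+s)\to0\quad\text{in }L^2(\mu),\qquad 0\le s\le s_0.$$

By (9), the same convergence holds in probability at all nodes of any fixed generation.

Restart at $t=t_j$, and predict $z'$ by substituting $\tilde m_v(t_j'+s)$ for $m_v(t_j+s)$ in $G$. By (13), the mean error under $\mu$ tends to zero with $j$. Fix a large $j$. After averaging over $Z$, the error is a bounded continuous function of finitely many generations of the spin-marked tree, and this function does not depend on $T\ge t_j'+s_0$. Its mean is therefore also small under $\mu_T$ for large $T$. ∎

### 4.4. Closing the equations

Fix $\alpha$, take $t$ from Lemma 6, and let $\lambda$ be the law of the $Z$-marked tree built from $\mu_T$. Below, $o(1)$ refers to $T\to\infty$. Let $P'$ be the fully averaged law of the pinned root output on $[T-r,T]$. Lemma 3 gives $\|P-P'\|=o(1)$.

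Start the $g$-top all-plus at time $T-r$, with no overwrites, and feed it with the pinned outputs of generation $g$. For each pattern $\tau$ of $n+1$ spins, let $X_\tau$ be the probability, given the $Z$-marked tree, that the root's last $n+1$ values equal $\tau$. This function does not involve the marks in the top.

By Lemma 3 we may replace the pinned inputs by the true ones, and by forgetting we may restore the true state of the top. Therefore

$$
\mathbb E\,|\mathbb E_ZX_\tau-P_o(\tau)|\le\chi_{g,r}+o(1).\tag{14}
$$

Here $\chi_{g,r}$ is the probability that the backward search from $T-n$ reaches $T-r$. It tends to zero as $r\to\infty$.

Under $\lambda^{\otimes g}$, and given the top, $X_\tau$ has mean $\Phi_o^g(P')(\tau)$. Lemma 2 bounds its variance. Changing the measure to $\lambda^{-g}$ and using (14), we get

$$
\mathbb E|P_o(\tau)-\Phi_o^g(P)(\tau)|\le4(n+1)\big(\mathbb EW_o^{(g)}\big)^{1/2}+\|\lambda^{-g}-\lambda^{\otimes g}\|+\chi_{g,r}+o(1).
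$$

The same argument for the $1$-top, comparing only expectations, gives

$$
|P(\tau)-\Phi(P)(\tau)|\le\|\lambda^{-1}-\lambda^{\otimes1}\|+\chi_{1,r}+o(1).
$$

Sum over the $2^{n+1}$ patterns. The terms in $W_o^{(g)}$ and $\chi$ total less than $\delta/4$ once $g$, and then $r$, are large. This choice depends only on $n$, $\delta$ and the model. By (10), the remaining terms total less than $\delta/4$ for small $\alpha$ and large $T$. This contradicts (11) and proves Theorem 1. ∎

## 5. Stationary solutions and phase diagram

### 5.1. Exact stationary solutions

For $\varepsilon=0$, equations (3) give $m(t+1)=F(m(t))$, where

$$
F(m)=\sum_kp(k)\,\mathbb E\tanh\Big[\beta\Big(\theta+\frac1c\sum_{l\le k}J_l\sigma_l\Big)\Big]
$$

and the $\sigma_l$ are independent with mean $m$ [1]. For $\varepsilon>0$ we must work with whole paths. Because of the refreshes, $\Phi$ is also defined and weakly continuous on laws of two-sided infinite paths.

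Write $P_{t,n}$ for the marginal on $[t-n,t]$ of the solution of (3) with initial magnetization $m(0)$.

**Theorem 2.** *Assume (2). Let $F(m^*)=m^*$ with $|F'(m^*)|<1$, and let $I$ be a compact subset of the basin of $m^*$. There is $\varepsilon_1\in(0,\varepsilon_0]$ such that, for $\varepsilon\le\varepsilon_1$, the equation $P=\Phi(P)$ has a time-translation invariant solution $P^*$ with the following properties, for every $n$ and $\delta>0$.*

1. *If $m(0)\in I$, then $\|P_{t,n}-P^*\|_{[n]}\to0$ as $t\to\infty$.*
2. *For i.i.d. initial spins of mean $m(0)\in I$, there is $a>0$ such that w.h.p.*
$$\max_{n\le t\le e^{aN}}\|P^N_{t,n}-P_{t,n}\|\le\delta .$$
3. *If $I=[-1,1]$, there are $T$ and $a>0$ such that the following holds w.h.p. over the disorder, for all $t\ge T$. From every initial state, $\|P^N_{t,n}-P^*\|_{[n]}\le\delta$ with probability at least $1-e^{-aN}$. The thermal averages from any two initial states satisfy*
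$$\frac1N\sum_i|\langle\sigma_i(t)\rangle-\langle\sigma_i(t)\rangle'|\le\delta .$$

*Proof.* Choose a closed interval $I_0\subset(-1,1)$, centred at $m^*$, on which $|F'|\le1-\gamma$ with $\gamma>0$. There are $\alpha>0$ and $L$ such that every sequence with

$$|m(t+1)-F(m(t))|\le\alpha\tag{15}$$

stays in $I_0$ once it is there, and lies in the middle half of $I_0$ from step $L$ on if it starts in $I$.

The root is simple with probability at least $1-c\varepsilon$. So the mean of $\Phi(P)$ at time $t+1$ is within $2c\varepsilon$ of $F(m(t))$, where $m(t)$ is the mean of $P$. Take $2c\varepsilon\le\alpha/2$. Then $\Phi$ preserves the compact set $\mathcal K$ of two-sided laws with all means in $I_0$.

We next show that an iterate of $\Phi$ contracts $\mathcal K$. With the seminorms of Appendix B.2 and $u\equiv1$, put

$$
d(P,P')=\sup_\varphi\frac{|P(\varphi)-P'(\varphi)|}{\|\varphi\|_1+\|\varphi\|_2}\le2,\qquad e(P,P')=\sup_t|m(t)-m'(t)|.
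$$

The first supremum is over non-constant functions of finitely many times. Abbreviate these distances by $d,e$, and write $d',e'$ for the distances after applying $\Phi^\ell$. Overwriting $P'$ as in (6) gives a law $P''$ with the means of $P$ and with $d(P',P'')\le Ce$.

The map $\Phi^\ell$ is an average over $\ell$-tops. By (B.2), a given top is Lipschitz for $d$, with constant $\Lambda=\max_{\rm rays}\prod b_v$ over rays of $\ell$ nodes. We have $\mathbb E\Lambda^q\le M_1^\ell$. By Hölder's inequality, tops containing a non-simple node contribute $o(1)d$ to both $d'$ and $e'$, where now $o(1)$ refers to $\varepsilon\to0$.

For a top of simple nodes, (B.1) and (B.4) bound the distance between the images of $P$ and $P''$ by $3W_o^{(\ell)}d(P,P'')$. The contribution of all such tops to the mean at time $t$ is a function of $m(t-\ell)$ alone. By dominated convergence, its derivative tends uniformly to that of the $\ell$-th iterate of $F$. Hence

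$$
d'\le\big(3\,\mathbb EW_o^{(\ell)}+o(1)\big)d+C_\ell\,e,\qquad e'\le\big((1-\gamma)^\ell+o(1)\big)e+o(1)d,
$$

with $C_\ell$ uniform in small $\varepsilon$.

Choose $\ell$ so that $3\mathbb EW_o^{(\ell)}$ and $(1-\gamma)^\ell$ are at most $1/8$. For small $\varepsilon$, $\Phi^\ell$ then contracts $d+4C_\ell e$ by a factor $1/2$. The nested compact sets $\Phi^g(\mathcal K)$ therefore shrink to one point $P^*$. It is fixed by $\Phi$ and by time translation.

A window law with all means in $I_0$ extends to an element of $\mathcal K$. Using forgetting once more, we conclude that

$$
\|\Phi^g(P)-P^*\|_{[n]}\ \text{ is arbitrarily small for large $g$ and then large $r$,}\tag{16}
$$

uniformly over such laws $P$ on windows of length $r+1$.

The solution of (3) obeys (15). Its late windows equal their images under $\Phi^g$, on the last $n+1$ times, up to the error $\chi_{g,r}$. So (16) proves statement 1.

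For the finite system, (4) with $n=0$ shows that the empirical magnetization obeys (15) at each late step, except with exponentially small probability. Averaging (5) over sites, and using concentration, shows that $P^N_{t,r}$ is close to $\Phi^g(P^N_{t,r})$ on the last $n+1$ times. By (16), $P^N_{t,n}$ is then close to $P^*$ whenever the magnetization lies in $I_0$ throughout the window.

In statement 2, local convergence covers any fixed initial period. It also places the magnetization in $I_0$ at a large fixed time. A union bound keeps it there until time $e^{aN}$ for small $a$, and statement 1 completes the argument.

In statement 3, we use (15) on the last $L+r$ steps to obtain the first claim. For the second, take $g,r$ from Theorem 1 with $n=0$, and apply the first claim with $n=r$. Then (5) shows that $\langle\sigma_i(t)\rangle$ is close, on average over $i$, to the final mean of $\Phi_i^g(P^*)$. That mean does not depend on the initial state. ∎

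### 5.2. The $\pm J$ model

Let $\theta=0$, and let the bonds be $\pm J$ with mean $\eta J$, where $\eta\in[0,1]$. Then $F$ is odd and non-decreasing, with

$$
F'(0)=\eta\sum_kp(k)\,2^{-k}\sum_{j=0}^k\binom kj(2j-k)\tanh\frac{\beta J(2j-k)}c .
$$

The transition line found in [1] for $\varepsilon=0$ is $F'(0)=1$.

The function $F$ is concave on $[0,1]$. Indeed, $F''$ is a non-negative combination of expected symmetric second differences of $\tanh(\beta JS/c)$, where $S$ is a sum of i.i.d. spins of mean $\eta m\ge0$. These second differences are odd in $S$ and non-positive for $S\ge0$. Also $\mathrm{Prob}[S=s]\ge\mathrm{Prob}[S=-s]$ for $s\ge0$.

Theorem 2 therefore applies at every positive-temperature point off the transition line, for sufficiently small $\varepsilon$.

If $F'(0)<1$, the origin attracts all of $[-1,1]$. Statement 3 then applies in particular to the invariant distribution of the finite chain, so the limits $N\to\infty$ and $t\to\infty$ commute. Comparing an initial state with its negative gives

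$$N^{-1}\sum_i\langle\sigma_i(t)\rangle^2\le\delta$$

for all initial states and all $t\ge T$. Thus the Edwards–Anderson parameter vanishes, whatever the initial state.

If $F'(0)>1$, concavity and $F(1)<1$ give a stable fixed point $m^*>0$ with basin $(0,1]$. Statements 1 and 2 then describe the ferromagnetic state for exponentially long times.

## 6. Discussion

On weakly reciprocal graphs, the equations of [1] remain exact after the ancestors of a spin have ceased to form a tree. A graph-dependent initial state can bias the inputs of a site only by a bounded amount of entropy. This forces the local magnetizations to recur. Recurrence allows a restart whose instructions can be predicted from their own consequences, and such a restart leaves no entropy to sustain a bias.

Several questions remain open. The threshold given by Lemma 1 is very small at low temperature, and we do not expect it to be sharp. The transient $T$ comes from a compactness argument, so we have no rate in $\delta$. Power-law degree distributions are excluded by (2). Finally, the method needs finite units, so it says nothing about $\varepsilon$ above the percolation threshold of the reciprocal links.

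## Appendix A. The graph ensemble

Put $x=c/N$. Once the row sums are fixed, so is the number of links. The probability of a graph with $R$ reciprocal pairs is then proportional to $(w_{11}w_{00}/w_{10}^2)^R$, where $w_{ab}$ is the unconditioned probability of $(c_{ij},c_{ji})=(a,b)$. A direct calculation gives

$$
\frac{w_{11}w_{00}}{w_{10}^2}=1+\xi,\qquad\xi=\frac{\varepsilon}{(1-\varepsilon)^2x(1-x)} .
$$

A configuration of the *stub model* is a partial matching of the $K=\sum_ik_i$ stubs, together with a source site for every unmatched, or free, stub. Two matched stubs take each other's sites as sources. A configuration with $s$ pairs has weight $\xi^s$. Each pair and each free stub carries an independent bond.

A graph without loops or repeated links, with a chosen subset of its reciprocal pairs, corresponds to $\prod_ik_i!$ configurations. Summing over subsets gives $(1+\xi)^R$. So the stub model, conditioned to have no loops or repeated links, produces exactly the graphs of Section 2.

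The total weights of $s+1$ and $s$ pairs have ratio

$$\frac{\xi(K-2s)(K-2s-1)}{2(s+1)N^2}.$$

This decreases in $s$. For $2s/K\to y$ it tends to $\varepsilon(1-y)^2/[(1-\varepsilon)^2y]$, which equals one at $y=\varepsilon$. Hence $2s/K\to\varepsilon$ in probability. For $\varepsilon=0$ there are no pairs.

Given $s$, the matching is uniform, and the free stubs choose independent uniform sources. Explore finitely many generations from two uniform sites. Only a tight number of stubs is exposed, and collisions have vanishing probability. The two in-trees thus converge to independent copies of the tree of Section 2. This gives convergence in probability of the empirical law of in-trees, and shows that most pairs of them are disjoint to any fixed depth. The out-degrees met in the exploration are tight as well.

The conditioning has probability bounded away from zero. For the matched stubs we use Janson's theorem [18]: a uniform matching with degrees $d_i$ is simple with probability bounded below if $\sum d_i\to\infty$ and $\sum d_i^2=O(\sum d_i)$. Given such a matching, the free stubs avoid loops and repetitions with probability at least $\prod_i(1-k_i^2/N)$, which is w.h.p. bounded below. Statements that hold w.h.p. therefore survive the conditioning.

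Two free stubs may form a reciprocal pair by accident, and their bonds must then be identified. Such a pair is a cycle. Only $o(N)$ sites see one within a fixed number of steps, so this does not affect the fixed-horizon statement of Section 4.1.

## Appendix B. Estimates on the tree

### B.1. Proof of Lemma 1

Fix $B>1$ and put $y^*=\sum_k\frac{kp(k)}cB^{1+k}2^k$, which is finite by (2). For a branch reached through a reciprocal link, $\mathbb EB^w$ is the limit of the iteration

$$y\mapsto\sum_k\frac{kp(k)}cB^{1+k}(1-\varepsilon+\varepsilon y)^{k-1},$$

started at $y=1$. If $\varepsilon y^*\le1$, the iterates stay below $y^*$. The units are then finite, and

$$
\mathbb E[B^{w_o};\,o\text{ not simple}]\le\sum_kp(k)B^{1+k}\big[(1-\varepsilon+\varepsilon y^*)^k-(1-\varepsilon)^k\big]\to0 .
$$

Taking $B=2A^{6q}$ proves the assertions on $M_1$ and $M_2$.

Now sum the $q$-th powers of the weights of all rays with $g$ nodes, and split the sum according to which nodes are simple. The expectation factorizes. A simple node followed by a simple node contributes at most $1/4$. A non-simple node contributes at most $M_2$. Any other simple node contributes at most $M_1$, and such a node is either last or directly followed by a non-simple node. Assigning its excess factor $4M_1$ accordingly gives the bound

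$$4M_1(\tfrac14+4M_1M_2)^g\le4M_12^{-g}.$$

Summing over $g$ bounds $\mathbb EW_o^q$. ∎

### B.2. Seminorms

For a function $\varphi$ of a path, let $D_s\varphi$ be half the difference between its values at $\sigma(s)=+1$ and $\sigma(s)=-1$. Define

$$
\|\varphi\|_1=\sum_su(s)\|D_s\varphi\|_\infty,\qquad\|\varphi\|_2=\sum_{s\ne s'}u(s)\|D_sD_{s'}\varphi\|_\infty .
$$

The weight is either $u\equiv1$ or the weight of Lemma 3. In both cases $u(s')\le(1+|s-s'|)^2u(s)$.

For two path laws with equal means at all times, let $\Delta$ be the least constant with $|\nu(\varphi)-\nu'(\varphi)|\le\Delta\|\varphi\|_2$ for all $\varphi$. Subtracting a linear function from $\varphi$ changes neither side. We may thus assume that every $D_s\varphi$ vanishes on the all-plus path. Flipping spins one at a time then gives

$$
\|\varphi\|_1\le2\|\varphi\|_2.\tag{B.1}
$$

For $u\equiv1$ the oscillation of $\varphi$ is at most $2\|\varphi\|_1$, so $\Delta\le4$.

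Everything in B.2–B.4 also holds for two copies of the dynamics with independent noise. The index $s$ then runs over pairs of a copy and a time.

### B.3. One unit

Let $\varphi$ be a function of the output of $v$. Let $\psi_l$ be its expectation given the path of input $l$, when the other inputs are independent of that path. We claim that, with an absolute constant $C_0$,

$$
\|\psi_l\|_1+\|\psi_l\|_2\le C_0\pi_v^{-4}\big(\|\varphi\|_1+\|\varphi\|_2\big).\tag{B.2}
$$

Condition on the other inputs and on all the noise of the unit. The refreshes cut time into intervals, and the output in an interval depends only on the inputs in that interval. For input times $x\in S$ and $x'\in S'$, telescoping gives the following bounds.

- The difference $D_x$ is at most $\sum_{s\in S}\|D_s\varphi\|_\infty$.
- If $S=S'$, the same bound holds for $D_xD_{x'}$.
- If $S\ne S'$, then $D_xD_{x'}$ is at most $\sum_{s\in S,\,s'\in S'}\|D_sD_{s'}\varphi\|_\infty$.

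Let $S_s$ be the interval containing $s$, so that $u(x)\le|S_s|^2u(s)$ for $x\in S_s$. After summing over $x,x'$, the coefficient of $u(s)\|D_s\varphi\|_\infty$ is at most $2|S_s|^4$. That of $u(s)\|D_sD_{s'}\varphi\|_\infty$ is at most $|S_s|^3|S_{s'}|$.

Each $|S_s|$ is dominated by a sum of two geometric variables of parameter $\pi_v$. Averaging with Hölder's inequality proves (B.2).

### B.4. A region of simple nodes

Let $v$ be simple. Follow each ray from $v$ until it first meets a non-simple node, or generation $g$ if the tree is cut there. Call these stopping nodes *leaves*. Let $n_l$ be the depth of leaf $l$ below $v$, and $y(l)$ its parent. For a node $y$ of the region, let $R_y$ be the product of $\rho$ over its strict ancestors in the region.

Given the leaves' paths, the outputs of $v$ at different times use disjoint noise variables and are independent. The output at time $s$ has mean $f_s$, a multilinear function of the spins $\sigma_l(s-n_l)$. Let $B_{l,s}$ be its derivative in the spin of $l$, or zero if $s-n_l$ precedes the starting time. This derivative does not depend on the path of $l$.

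The update rule of a simple node $y$ has a multilinear extension $f^y$ with $|f^y|\le\rho_y$. Bessel's inequality for independent spins with means $m_j$ gives

$$
\sum_j(1-m_j^2)\big(\partial_jf^y(m)\big)^2\le\mathrm{Var}\,f^y\le\rho_y\big(1-f^y(m)^2\big).
$$

Let $m_y$ be the mean of $y$ given the leaves, at the time that enters $f_s$. By induction on depth, the sum of $(1-m_y^2)(\partial f_s/\partial m_y)^2/R_y$ over the region's nodes at any one depth is at most one.

A parent $y$ of a contributing leaf has $1-m_y^2\ge\pi_y$, has at most $\pi_y^{-1}$ children, and satisfies $|\partial_jf^y|\le1$. So for any numbers $a_l\ge0$ and any depth $j$,

$$
\sum_{l:\,n_l=j}a_lB_{l,s}^2\le\max_{l:\,n_l=j}a_lR_{y(l)}\pi_{y(l)}^{-2}.\tag{B.3}
$$

Now compare two families of independent leaf paths, with equal means and distances $\Delta_l$. Replace the leaves one at a time. At the step for leaf $l$, let $\psi_l$ be the conditional expectation of $\varphi$ given that leaf's path. For $s\ne s'$,

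$$
|D_{s-n_l}D_{s'-n_l}\psi_l|\le\|D_sD_{s'}\varphi\|_\infty\,\mathbb E|B_{l,s}B_{l,s'}|\le\tfrac12\|D_sD_{s'}\varphi\|_\infty\big(\mathbb EB_{l,s}^2+\mathbb EB_{l,s'}^2\big).
$$

Each leaf enters $B_{l,s}$ at a single time. Hence $\mathbb EB_{l,s}^2$ depends only on the means, and is the same at every step of the replacement. We may therefore sum over $l$ and apply (B.3) with $a_l=(1+n_l)^2\Delta_l$. The distance between the two output laws satisfies

$$
\Delta_v\le C_q\max_l\ \zeta^{\,n_l-1}R_{y(l)}\,\pi_{y(l)}^{-2}\,\Delta_l,\qquad C_q=\sum_{j\ge1}(1+j)^2\zeta^{1-j}.\tag{B.4}
$$

We take $C_1\ge C_q$, and also larger than the absolute constants required below. The factor multiplying $\Delta_l$ in (B.4) is then at most the weight of the ray from $v$ to $y(l)$.

### B.5. Proof of Lemma 2

Take $u\equiv1$ and run two copies of the top with independent noise. Compare the case where they share their input paths with the case where their inputs are independent. Each single copy has the same law in both cases, so all means agree.

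At generation $g$ we have $\Delta\le4$. At a non-simple node, replacing the inputs one at a time and using (B.1) and (B.2) gives

$$\Delta_v\le3C_0w_v\pi_v^{-4}\max_l\Delta_l\le b_v\max_l\Delta_l.$$

Together with (B.4), this gives $\Delta_o\le4W_o^{(g)}$. The required variance is the difference between the two expectations of $\varphi(\sigma^1)\varphi(\sigma^2)$. This function has $\|\cdot\|_2\le4(n+1)^2$. ∎

### B.6. Proof of Lemma 3

First extend the pinned process back to time zero. Let each non-simple node emit independent spins of means $m_v(x)$ at all times $x\le t$. Let simple nodes follow (1) from their true initial spins.

This does not change the law from time $t$ on. Indeed, the outputs of different nodes at time $t$ use disjoint random variables, because each node has at most one ancestor at each distance. These outputs are therefore independent, have the true means, and are independent of later noise.

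Let $\Delta_v$ compare the true and extended outputs of $v$, with the weight $u$ of Lemma 3. We prove $\Delta_v\le W_v$ by induction on the last time considered. At time zero there is nothing to prove. For simple $v$ the induction step is (B.4).

For non-simple $v$, pass from the true process to the pinned one in three stages.

First, replace the inputs one at a time. By (B.2), this changes the expectation of any $\varphi$ by at most

$$C_0w_v\pi_v^{-4}\max_l\Delta_l\,\big(\|\varphi\|_1+\|\varphi\|_2\big).$$

Second, replace the outputs up to time $t$ by independent spins, and reset the unit at time $t$. Coupling the two units at their next refresh bounds the change by

$$
2\sum_s(1-\pi_v)^{(s-t)_+}\|D_s\varphi\|_\infty\le C\pi_v^{-2}\|\varphi\|_1 .
$$

The total change so far is at most $X(\|\varphi\|_1+\|\varphi\|_2)$, where $X=C\pi_v^{-5}(1+\max_l\Delta_l)$ and $C$ is absolute. Taking $\varphi=\sigma(x)$ gives $|m_v(x)-\hat m_v(x)|\le Xu(x)$. By (6), the probability of an overwrite at time $x$ is at most $Xu(x)/\pi_v$.

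Third, perform the overwrites. They change the expectation by at most $2X\|\varphi\|_1/\pi_v$.

The means now agree, so (B.1) gives

$$
\Delta_v\le9X/\pi_v\le b_v\max\{1,\max_lW_l\}\le W_v .
$$

This also proves the bounds on the mean error and on the overwrite probability. Finally, an indicator function on $[T-r,T]$ has $\|\cdot\|_2\le(r+1)^2u(T-r)$. ∎

## Appendix C. Proof of the entropy inequality

The *coarse view* of level $d$ of a marked in-tree is obtained as follows. Keep $d$ generations, and replace each node with $w_v>d$, along with its descendants, by a blank. Record each bond only through its cell in a finite partition into intervals. Choose these partitions nested, with mesh tending to zero and with no atom of the bond law at a dividing point. For a given set of marks, there are finitely many views, say $V$.

Let $L_i$ be the view from site $i$, and $L_i^-$ the same view with the marks of its own unit erased. Then $L_i^-$ is determined by the unit of $i$ and the views of the sources of its free stubs. Adding the marks of the unit determines $L_i$.

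Fix $y>0$, an integer $\omega\le d$, a set $E\subset\{w_o\le\omega\}$ of erased views, and strictly positive probability vectors $\kappa(\cdot|L^-)$ on the marks. For a law $\nu$ on views, let $p_i(\nu)$ be the probability that $L_i^-\in E$ when the free stubs of the unit of $i$ receive independent views of law $\nu$. Define

$$
S=\sum_{Z}\prod_i\kappa(Z_i|L_i^-)\,\exp\Big[\frac y\omega\sum_i\mathbf 1_E(L_i^-)-\frac{e^y-1}\omega\sum_ip_i(\nu_L)\Big],
$$

where the sum is over all markings, and $\nu_L$ is the empirical law of the views.

We claim that $\mathbb ES\le(N+1)^V$. Condition on the units and bonds. Write $S$ as a sum over markings $Z$ and assignments $L$ of views, with an indicator that $L$ obeys the local rule just described. Fix $\nu_L=\nu$, for which there are at most $(N+1)^V$ choices.

For each fixed assignment $L$, the free stubs receive independent views of law $\nu$, and this distribution is the same for all such $L$. We can therefore sum inside the expectation over the received views. Given those views and $Z$, at most one $L$ obeys the rule. Summing $\prod_i\kappa$ over $Z$ then gives one.

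What remains is the expectation of the exponential, which factorizes over units. Only units $U$ with at most $\omega$ sites contribute, and for them convexity gives

$$
\exp\Big[\frac y\omega\sum_{i\in U}\mathbf 1_E(L_i^-)\Big]\le1+\frac{e^y-1}\omega\sum_{i\in U}\mathbf 1_E(L_i^-).
$$

Each factor thus has expectation at most one, which proves the claim.

By Markov's inequality and the Borel–Cantelli lemma, $\limsup N^{-1}\log S\le0$ almost surely. This holds simultaneously for all finite sets of marks, all $d,\omega,E$, and all rational $y,\kappa$. Pass to a subsequence along which the convergence and disjointness statements of Appendix A also hold almost surely.

Fix such a realization and any vectors $z_i$. Jensen's inequality for independent marks $Z_i\sim z_i$ gives

$$
\log S\ge\sum_iH(z_i)+\mathbb E_Z\sum_i\Big[\log\kappa(Z_i|L_i^-)+\frac y\omega\mathbf 1_E(L_i^-)-\frac{e^y-1}\omega p_i(\nu_L)\Big].
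$$

Most pairs of views use disjoint marks. So $\nu_L$ converges in probability to the law of the view under $\lambda$, and $N^{-1}\sum_ip_i(\nu_L)\to\lambda^{\otimes1}(E)$. Dividing by $N$ and taking the limit, we obtain

$$
y\lambda^{-1}(E)-(e^y-1)\lambda^{\otimes1}(E)\le\omega\big[-\mathbb E\log\kappa(Z_o|L_o^-)-\mathbb EH(z_o)\big].
$$

The infimum of $-\mathbb E\log\kappa$ over $\kappa$ is $H(Z_o|L_o^-)$. By martingale convergence, it decreases to $H(Z_o|\mathcal T^-)$ as $d\to\infty$. This proves (8) for coarse events. Every event can be approximated by coarse events under $\lambda^{-1}+\lambda^{\otimes1}$, so (8) holds in general. ∎
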